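# On the Sharp Threshold of LARS/Homotopy Equivalence for Over-Determined Gaussian LASSO

Claude

*Autonomous unpublished manuscript*

***Abstract*—Duan *et al.* [1] identified the positive cone condition, under which least angle regression (LARS) and homotopy agree for all data, with strict diagonal dominance of the inverse Gram matrix. We determine how far this requirement can be relaxed for the data at hand. We assume that the $m\times n$ matrix has i.i.d. Gaussian entries, that the signal is fixed in advance, that the noise is white Gaussian or absent, and that $n\to\infty$ with $m/(n\sqrt{\ln n})\to\infty$. The positive cone condition then needs $(2/\pi)n^2$ rows. In contrast, removals from the active set disappear at a sharp threshold given by an explicit function of the least squares estimate. With high probability, $(2+\varepsilon)n\ln n$ rows make the two algorithms agree, whatever the signal and the noise level. With $(1/2-\varepsilon)n\ln n$ rows they differ, provided that there is noise or that the signal has no zero entry. Neither constant can be improved.**

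***Index Terms*—LASSO, homotopy, LARS, positive cone condition, Gaussian matrix, sharp threshold.**

## I. Introduction

Let $A=[a_1,\dots,a_n]\in\mathbb R^{m\times n}$ have full column rank and let $y\in\mathbb R^m$. The least absolute shrinkage and selection operator (LASSO) [2] is

$$u^*(\lambda)=\arg\min_u\Big\{\tfrac12\|y-Au\|^2+\lambda\|u\|_1\Big\}.\tag{1}$$

As $\lambda$ decreases, $u^*(\lambda)$ follows a continuous, piecewise linear path from $0$ to the least squares estimate $w=u^*(0)$. The homotopy algorithm [3] traces this path by inserting indices into the active set and removing them from it. Least angle regression (LARS) [4] omits the removals. It therefore solves (1) as long as no removal is due.

Efron *et al.* [4] excluded removals through the positive cone condition (PCC), and related monotonicity results were given in [5], [6]. Duan *et al.* [1] proved that the PCC holds exactly when $(A^TA)^{-1}$ is strictly diagonally dominant. They also linked it to the bound $1/(2n-3)$ on the mutual coherence. These conditions protect against every $y$, including one designed with knowledge of $A$.

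For Gaussian matrices, Su [7] proved that with high probability no removal occurs among the first $c\sqrt{m/\ln n}$ insertions. This covers the whole path when $m$ is of order $n^2\ln n$. For $k$-sparse signals, Donoho and Tsaig [8] observed experimentally that noise-free homotopy stops in $k$ steps when $m$ exceeds about $2k\ln n$. Wainwright [9] established the threshold $2k\ln(n-k)$ for sign recovery at one value of $\lambda$. To our knowledge, the number of rows needed for the whole over-determined path to be free of removals has not been determined.

We determine this number for every signal, including its leading constant. It never exceeds $2n\ln n$, which improves on the PCC by a factor of order $n/\ln n$. The matching lower bound shows that no other sufficient condition can go further. The proof uses several known tools: leave-one-out analysis [10], Rice's method for counting crossings [11], Gaussian conditioning [9], [12], and the joint density of a LASSO estimate and its subgradient, which Zhou [13] used for fixed designs.

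Section II locates the threshold of the PCC. Section III gives the threshold for the data at hand, and Section IV concludes. The main proof is in the Appendix.

## II. The Positive Cone Condition for Gaussian Matrices

*The Gaussian Model:* The entries of $A$ are independent $\mathcal N(0,1/m)$ variables, and $y=A\tilde u+\sigma e$, where $e\sim\mathcal N(0,I_m)$ is independent of $A$. The signal $\tilde u$ and the noise level $\sigma\ge0$ are deterministic, not both zero, and may depend on $n$ arbitrarily. We let

$$n\to\infty,\qquad \frac{m}{n\sqrt{\ln n}}\to\infty.\tag{2}$$

*Definition 1:* The path of (1)

- is *forward* if $u_j^*(\lambda_1)\ne0$ implies $u_j^*(\lambda_2)\neq0$ for all $j$ and all $\lambda_1>\lambda_2\ge0$;
- has a *sign error* if $u_j^*(\lambda)\ne0$ and $u_j^*(\lambda)w_j\le0$ for some $j$ and some $\lambda>0$.

On a forward path, homotopy makes insertions only and coincides with LARS. By continuity, a path with a sign error is not forward. If the error concerns an index with $w_j\neq0$, then $\langle a_j,y-Au^*(\lambda)\rangle/\lambda$ takes both values $1$ and $-1$. LARS keeps this ratio constant once $j$ is selected, so the two algorithms differ.

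*Definition 2 (Notations):* $G=A^TA$, and $\|\cdot\|$ is the Euclidean or spectral norm. A subscript $S$ selects the entries or columns in $S$, and a subscript $-S$ or $-j$ deletes them. We write $x_+=\max(x,0)$. The vector $[x]_\lambda$ is obtained by clipping each entry of $x$ to $[-\lambda,\lambda]$. "With high probability" (w.h.p.) means with probability tending to one.

By the Davidson–Szarek bound on singular values [14], for $m\ge16n$,

$$\mathbb P\big(\|G-I\|>5\sqrt{n/m}\big)\le2e^{-n/2}.\tag{3}$$

*Theorem 1 ([1], Theorem 3):* The PCC holds if and only if $H=G^{-1}$ satisfies $H_{ii}>\sum_{j\ne i}|H_{ij}|$ for all $i$.

This characterization gives the number of rows needed by any guarantee that covers all data.

*Theorem 2:* Consider the Gaussian model and fix $\varepsilon\in(0,1)$. If $m\ge(1+\varepsilon)\frac2\pi n^2$, the PCC holds w.h.p. If $m\le(1-\varepsilon)\frac2\pi n^2$, then w.h.p. the PCC fails, and LARS and homotopy differ for some data vector depending on $A$.

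*Proof:* By block inversion, $\sum_{j\ne i}|H_{ij}|/H_{ii}=\|\beta\|_1$, where $\beta=(A_{-i}^TA_{-i})^{-1}A_{-i}^Ta_i$. Given $A_{-i}$, the vector $\beta$ is centered Gaussian with covariance $(A_{-i}^TA_{-i})^{-1}/m$.

When $\|A_{-i}^TA_{-i}-I\|\le5\sqrt{n/m}$, the variable $\|\beta\|_1$ has mean $(1+o(1))n\sqrt{2/(\pi m)}$. It is also an $O(\sqrt{n/m})$-Lipschitz function of a standard Gaussian vector. By (3), Gaussian concentration and a union bound, w.h.p. all $n$ ratios equal $(1+o(1))n\sqrt{2/(\pi m)}$. Theorem 1 gives both claims on the PCC.

If the $i$-th ratio exceeds one, there is $s\in\{\pm1\}^n$ with $s_i=1$ and $(Hs)_i<0$. Take $u$ with signs $s$ and $u_i<-(Hs)_i$, and set $y=A(u+Hs)$. Then $A^T(y-Au)=s$, so $u^*(1)=u$. Since $w_i<0<u_i$, the algorithms differ. ∎

## III. The Threshold for the Data at Hand

*Definition 3:* For $w\ne0$, let $t_1\le\dots\le t_n$ be the sorted magnitudes of its entries. Define

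$$K(\lambda)=\sum_{i=1}^n\min(|w_i|,\lambda)^2,\qquad V(t)=\sup_{\lambda>0}\frac{K(\lambda)}{(\lambda+t)^2},$$

$$M(w)=\max_{1\le p\le n}2V(t_p)\ln p.\tag{4}$$

*Theorem 3:* Consider the Gaussian model, let $w$ be the least squares estimate, and fix $\varepsilon\in(0,1)$. Then

1. $\mathbb P\big(m\ge(1+\varepsilon)M(w)\text{ and the path is not forward}\big)\to0$;
2. $\mathbb P\big(m\le(1-\varepsilon)M(w)\text{ and the path has no sign error}\big)\to0$.

The proof is in the Appendix. To evaluate (4), let $k$ be the number of nonzero entries of $w$. The function $V$ is non-increasing and $V(0)=k$. If $t_p>0$, the choice $\lambda=t_p$ gives

$$V(t_p)\ge(n-p+1)/4.\tag{5}$$

Hence $V(t_{\lceil n/2\rceil})\ge k/8$ in all cases, and for $n\ge32$,

$$\tfrac15k\ln n\le M(w)\le2k\ln n.\tag{6}$$

*Corollary 1:* Consider the Gaussian model and fix $\varepsilon\in(0,1/2)$.

1. If $m\ge(2+\varepsilon)n\ln n$, then LARS and homotopy coincide w.h.p., whatever $\tilde u$ and $\sigma$.
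2. If $m\le(\frac12-\varepsilon)n\ln n$, and either $\sigma>0$ or $\tilde u$ has no zero entry, then they differ w.h.p.

*Proof:* The first claim follows from Theorem 3 and (6). In the second, $w$ almost surely has no zero entry. Taking $p=\lceil n/\ln n\rceil$ in (5) gives $M(w)\ge(\frac12-o(1))n\ln n$. ∎

The next corollary shows that both constants, and every constant between them, are attained.

*Corollary 2:* In the Gaussian model:

1. If $\sigma>0$ and $n^{1-o(1)}$ entries of $\tilde u$ have magnitude at most $\sigma$, then $M(w)=(2+o(1))n\ln n$ w.h.p. This includes pure noise.
2. Let $\sigma=0$ and fix $t\in(0,1]$. If $\lceil n/\ln n\rceil$ entries of $\tilde u$ have magnitude $t$ and the others have magnitude $1$, then $M(w)=(2+o(1))\,n\ln n/(1+t)^2$. In particular, the threshold for $\pm1$ signals is $\frac12n\ln n$.

*Proof:* For the first claim, (3) allows us to condition on a matrix with $\frac12I\preceq G^{-1}\preceq\frac32I$. Then $w/\sigma$ is distributed as $\tilde u/\sigma+\zeta+g$, where $g\sim\mathcal N(0,I/2)$ and $\zeta$ is an independent centered Gaussian vector with variances at most one.

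Put $\lambda=\sigma/\ln n$. Each $w_i/\sigma$ has density at most one. By Markov's inequality, w.h.p. only $o(n)$ entries satisfy $|w_i|\le\lambda$, so $K(\lambda)=(1-o(1))n\lambda^2$.

Again by Markov's inequality, w.h.p. at least half of the small entries of $\tilde u$ satisfy $|\tilde u_i/\sigma+\zeta_i|\le\sqrt{\ln\ln n}$. Given $\zeta$, each of them independently satisfies $|w_i|\le\lambda/\ln n$ with probability at least $(\ln n)^{-3}$. Thus w.h.p. $t_p\le\lambda/\ln n$ for some $p=n^{1-o(1)}$, and $V(t_p)\ge(1-o(1))n$. Together with (6), this proves the claim.

For the second claim, $K(\lambda)\le n\min(1,\lambda)^2$ gives $V(t_p)\le n/(1+t)^2$ for all $p$. The choice $\lambda=1$, $p=\lceil n/\ln n\rceil$ attains this bound asymptotically. ∎

We add two remarks. First, formula (4) has a simple reading. The correlation of an inactive column with the residual behaves like $\mathcal N(w_j,K(\lambda)/m)$. Entering with the wrong sign thus has probability about $\exp(-m(\lambda+|w_j|)^2/2K(\lambda))$. The main work is to show that leaving after an entry with the correct sign is, on the exponential scale, no more likely.

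Second, suppose that $\sigma=0$ and $n-k=n^{1-o(1)}$. Then $M(w)=(2+o(1))k\ln n$, and a forward path reaches $\tilde u$ with $k$ insertions. Within the range (2), formula (4) therefore contains the $k$-step threshold observed in [8].

## IV. Conclusion

For Gaussian matrices in the range (2), LARS/homotopy equivalence for all data requires $(2/\pi)n^2$ rows. For a signal fixed in advance, the path becomes forward at $M(w)$ rows. When the least squares estimate has no zero entry, this number lies asymptotically between $\frac12n\ln n$ and $2n\ln n$, and both ends occur. Our results do not cover the range $m=O(n\sqrt{\ln n})$, non-Gaussian matrices, or the behavior at the threshold itself.

## Appendix

Lemma 1 removes the noise, and Lemmas 2–4 collect elementary estimates. Lemmas 5–7 control the removal of one index. We then prove Theorem 3. Throughout, $n$ is large, $C$ and the constants in $O(\cdot)$ are absolute, and $o(1)$ is uniform in $j$ and $\lambda$. We write $K$ for $K(\lambda)=\|[w]_\lambda\|^2\le n\lambda^2$.

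*The Reduced Model:* The vector $w\ne0$ is deterministic, $y=Aw$, and the rows of $A$ are independent $\mathcal N(0,\Omega^{-1}/m)$. There is a sequence $\delta\to0$ such that:

- $\delta\ge\max(n/m,1/\ln n)$;
- every row of $\Omega-I$ has norm at most $\delta/\sqrt n$, so that $\|\Omega-I\|\le\delta$;
- the event $\mathcal E=\{\|G-I\|\le\delta\}$ holds w.h.p.

*Lemma 1:* It suffices to prove Theorem 3 in the reduced model.

*Proof:* Take $\delta=20n\sqrt{\ln n}/m+20\sqrt{n/m}+1/\ln n$. If $\sigma=0$, take $\Omega=I$ and use (3).

Let $\sigma>0$. The path depends only on $(G,w)$. Given $G$, the vector $\xi=(w-\tilde u)/\sigma$ is $\mathcal N(0,G^{-1})$. Multiplying its density by the Wishart density shows that $G$, given $w$, has density proportional to

$$(\det G)^{(m-n)/2}\exp\big(-\tfrac12\operatorname{tr}[(mI+\xi\xi^T)G]\big).$$

This is the law of the Gram matrix of $m+1$ independent rows $\mathcal N(0,\Omega^{-1}/(m+1))$, with $\Omega=(mI+\xi\xi^T)/(m+1)$.

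By (3), w.h.p. $\|\xi\|\le2\sqrt n$ and $\|\xi\|_\infty\le2\sqrt{\ln n}$. For such $w$, the rows of $\Omega-I$ have norm at most $5\sqrt{n\ln n}/m$. Applying (3) to $\Omega^{1/2}G\Omega^{1/2}$ shows that $\mathcal E$ holds w.h.p. given $w$.

A limit that holds along every sequence of reduced models holds uniformly over these $w$. We may therefore apply the reduced result with $m+1$ and $\varepsilon/2$, and average over $w$. ∎

We work in the reduced model from now on.

*Lemma 2:* Let $u,c\in\mathbb R^n$ and $h=w-u$ satisfy

$$\|c-h\|\le\delta\|h\|,\qquad\|c-[u+c]_\lambda\|\le\delta\|c\|.$$

Then $c$ and $h$ are within $O(\delta\sqrt K)$ of $[w]_\lambda$. In particular, $\|h\|^2$, $\|c\|^2$ and $\langle c,h\rangle$ equal $(1+O(\delta))K$, and $\|h\|\le2\lambda\sqrt n$.

*Proof:* Clipping is 1-Lipschitz and $u+c=w+(c-h)$. Hence $\|c-[w]_\lambda\|\le\delta\|c\|+\delta\|h\|\le3\delta\|c\|$. This gives $\|c\|\le2\sqrt K$, and the claims follow. ∎

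With $c=A^T(y-Au)=Gh$, the optimality condition of (1) reads $c=[u+c]_\lambda$. So on $\mathcal E$, Lemma 2 applies to $u^*(\lambda)$.

We use two LASSO problems with the matrix $A_{-j}$:

- The *restricted problem* has data $y$. We denote its residual by $\hat r^j(\lambda)$ and set $\gamma_j(\lambda)=\langle a_j,\hat r^j(\lambda)\rangle$.
- The *deleted problem* has data $A_{-j}w_{-j}$. Its residual $r^j(\lambda)$ depends on $A_{-j}$ only.

Let $\mathcal E_j=\{\|A_{-j}^TA_{-j}-I\|\le\delta\}$, which contains $\mathcal E$.

*Lemma 3:* For $\lambda>0$, $u_j^*(\lambda)\ne0$ if and only if $|\gamma_j(\lambda)|>\lambda$, and then both have the same sign. Moreover,

$$\|r^j-A_{-j}[w_{-j}]_\lambda\|=O(\delta\sqrt K)\quad\text{on }\mathcal E_j,\tag{7}$$

$$\gamma_j=w_j+\langle a_j,r^j\rangle+O(\delta|w_j|)\quad\text{on }\mathcal E.\tag{8}$$

*Proof:* Minimizing (1) over $u_{-j}$ leaves $F(u_j)+\lambda|u_j|$, where $F$ is convex and differentiable with $F'(0)=-\gamma_j$. This gives the first claim. Lemma 2, applied to the deleted problem, gives (7).

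A LASSO residual is the projection of the data onto a convex set that does not depend on the data [15]. Hence $\|\hat r^j-r^j\|\le|w_j|\|a_j\|$. It follows that $\hat r^j-r^j=w_ja_j-A_{-j}x$ with $\|x\|=O(|w_j|)$ on $\mathcal E$. There $\|a_j\|^2=1+O(\delta)$ and $\|A_{-j}^Ta_j\|\le\delta$, so taking the inner product with $a_j$ gives (8). ∎

*Lemma 4:* For any partition $(S,T)$ of the indices,

$$A_T=A_SB+Z,\tag{9}$$

where $B$ is deterministic, and $Z$ is independent of $A_S$ with independent rows $\mathcal N(0,\Gamma/m)$. The columns of $B$ and of $\Gamma-I$ have norm at most $2\delta/\sqrt n$. In particular, $\|B\|,\|\Gamma-I\|\le2\delta$.

*Proof:* Gaussian regression gives $\Gamma=\Omega_{TT}^{-1}$ and $B=-\Omega_{ST}\Gamma$. The bounds follow from $\Gamma-I=\Gamma(I-\Omega_{TT})$ and $B=-\Omega_{ST}-\Omega_{ST}(\Gamma-I)$. ∎

We denote the columns of $B$ and $Z$ by $B_j$ and $z_j$. In Lemmas 5–7 we fix $j$ and assume that

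$$Q_j:=\frac{m}{2V(|w_j|)}\ge\frac{\ln n}{10}.\tag{10}$$

*Lemma 5 (Early Insertion):* The probability that $\mathcal E$ holds and that $u_j^*(\lambda)\neq0$ for some $\lambda>|w_j|/\delta$ is at most $e^{-(1-o(1))Q_j}$.

*Proof:* Write $V_j=V(|w_j|)$ and $x(\lambda)=r^j(\lambda)/\lambda$, and use (9) with $T=\{j\}$. Since $\|A_{-j}^Tx\|_\infty\le1$, we have $|\langle A_{-j}B_j,x\rangle|\le2\delta$. By Lemma 3, the event in question implies $\|z_j\|\le2$ and

$$\sup_{\lambda>|w_j|/\delta}|\langle z_j,x(\lambda)\rangle|\ge1-C\delta.\tag{11}$$

We condition on $A_{-j}$ in $\mathcal E_j$ and cover this part of the curve $x$ by two nets.

*Coarse net.* Let $b(\lambda)=[w_{-j}]_\lambda/\lambda$. In the range considered, $\|b\|^2\le K/\lambda^2\le(1+\delta)^2V_j$. The entries of $b$ have fixed signs, and their magnitudes are non-increasing in $\lambda$. Therefore

$$\|b(\lambda)-b(\lambda')\|^2\le\big|\,\|b(\lambda)\|^2-\|b(\lambda')\|^2\big|.$$

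Split the values of $\|b\|^2$ into intervals of length $\delta^2V_j$. By (7), we obtain an $O(\delta\sqrt{V_j})$-net of $O(\delta^{-2})$ points of the curve, each of squared norm at most $(1+C\delta)V_j$.

*Fine net.* Put $\tau=1/\lambda$. On a linear piece of the deleted problem with inactive set $U$, the derivative $dx/d\tau$ is the projection of $A_Uw_U$ orthogonally to the active columns. Its norm is at most $2\sum_{i\in U}|w_i|$. By Lemma 2, $i\in U$ forces $\tau|w_i|\le2\sqrt n$. Integrating over $\tau$ bounds the length of the curve by $4n^{3/2}$. Hence it has a $\delta$-net of at most $n^2$ points.

Pair each fine point with a nearest coarse point. Suppose that (11) holds and $\|z_j\|\le2$. Then either some coarse point has $|\langle z_j,x\rangle|\ge1-C\sqrt\delta$, or some pair has $|\langle z_j,x-x'\rangle|\ge\sqrt\delta$. Since $z_j$ is independent of $A_{-j}$, this has probability at most

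$$C\delta^{-2}e^{-(1-C\sqrt\delta)Q_j}+2n^2e^{-Q_j/(C\delta)}.$$

The lemma follows from (10) and $\delta\ge1/\ln n$. ∎

For Lemmas 6 and 7, assume $w_j\ne0$, and fix $\lambda>0$ and $\eta\in(0,\delta)$. Put

$$L=\lambda+|w_j|,\qquad q=\frac{mL^2}{2K}\ge Q_j.$$

In particular, $\sqrt{K/m}\le L$.

A *pattern* is a set $S\not\ni j$ together with signs $s\in\{\pm1\}^S$. Let $T$ be the complement of $S$. For each pattern, define

$$u_S=G_{SS}^{-1}(A_S^Ty-\lambda s),\quad u_T=0,\quad h=w-u,\tag{12}$$

$$r=Ah,\quad c=Gh,\quad\omega=A_SG_{SS}^{-1}s,\quad Y=\langle a_j,\omega\rangle.$$

The restricted solution has this pattern exactly on the event

$$\mathcal P_{S,s}=\{\operatorname{sign}u_S=s,\ |c_i|\le\lambda\text{ for }i\in T\setminus\{j\}\}.$$

These events partition the probability space. When no pattern is specified, the symbols above refer to the pattern that occurs. Then $c_j=\gamma_j(\lambda)$. For each $A$, we also have $Y=\gamma_j'(\lambda)$ except at finitely many $\lambda$. Set

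$$\mathcal C=\{\lambda<c_j<(1+\eta)\lambda\},\qquad\mathcal D=\{\|c-h\|\le\delta\|h\|\}.$$

Note that $\mathcal E\subset\mathcal D$, and that Lemma 2 applies on $\mathcal C\cap\mathcal D$.

*Lemma 6 (Density at the Boundary):*

$$\mathbb P(\mathcal C\cap\mathcal D)\le C\eta\lambda\sqrt{\frac mK}\,\exp\Big(-\frac{m(\lambda-w_j)^2}{2K}+C\delta q\Big).$$

*Proof:* We first compute the density of $(u_S,c_T)$ for a fixed pattern.

Let $h\neq0$ be deterministic, $c=Gh$ and $\kappa=\langle c,h\rangle=\|Ah\|^2$. If $\Omega=I$, then $m\kappa/\|h\|^2$ is $\chi^2_m$. Given $Ah$, the part of $c$ orthogonal to $h$ is centered isotropic Gaussian with variance $\kappa/m$. Multiplying these densities, and changing variables by $\Omega^{1/2}$ in the general case, shows that $c$ has density

$$p_h(c)=N(h)\,\kappa^{(m-n-1)/2}\exp\Big(-\frac{m\,c^T\Omega c}{2\kappa}\Big)\quad\text{on }\{\kappa>0\},$$

where $N$ is continuous.

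Next, $G=cc^T/\kappa+G'$, where $G'$ is the Gram matrix of the columns projected orthogonally to $Ah$. By rotation invariance, $G'$ is independent of $c$. It is a Wishart matrix with $m-1$ degrees of freedom whose singular scale matrix depends continuously on $h$. Since $\det G_{SS}=\det G'_{SS}+c_S^T\operatorname{adj}(G'_{SS})c_S/\kappa$,

$$\mathbb E[\det G_{SS}\mid Gh=c]=\alpha(h)+\beta(h,c_S)/\kappa,$$

where $\alpha,\beta\ge0$ are continuous. Define $f(u_S,c)=p_h(c)(\alpha+\beta/\kappa)$ with $h=w-u$ and $u_T=0$.

Let $(u_S(b),c_T(b))$ be obtained by replacing $\lambda s$ with $b$ in (12). For fixed $A$, the substitution $b=(Gh)_S$ has Jacobian $\det G_{SS}$. Thus, for continuous $\psi$ with compact support in $\{\kappa>0\}$,

$$\int\mathbb E\,\psi\big(u_S(b),b,c_T(b)\big)\,db=\iint\psi(u_S,c_S,c_T)f(u_S,c)\,dc\,du_S.$$

Both sides are integrals of continuous functions of $b=c_S$, so we may localize at $b=\lambda s$. There $\kappa>0$ almost surely. Hence $f$, with $c_S=\lambda s$, is the density of $(u_S,c_T)$.

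Now fix all coordinates except $x=c_j$, within $\mathcal P_{S,s}$. This event places no constraint on $x$. Suppose that $x=x_0$ gives a point of $\mathcal C\cap\mathcal D$ with $f>0$. Then $\|h\|^2=(1+O(\delta))K$, and $x_0$ lies in the interval $\{x:|x-w_j|\le\delta\|h\|\}$. This interval also contains $X=[w_j,w_j+\sqrt{K/m}]$.

Throughout the interval, $\|c-h\|\le2\delta\|h\|$. Consequently $\kappa$ and $c^T\Omega c$ equal $(1+O(\delta))K$, and $(\Omega c)_j=x+O(\delta\lambda)$. Also $\partial\kappa/\partial x=w_j$. On the convex hull of $\{x_0\}\cup X$ we have $|x-w_j|=O(L)$, and so

$$\begin{aligned}\frac{\partial\ln f}{\partial x}&=w_j\Big(\frac{m-n+O(1)}{2\kappa}+\frac{m\,c^T\Omega c}{2\kappa^2}\Big)-\frac{m(\Omega c)_j}{\kappa}\\&=\frac mK\big(w_j-x+O(\delta L)\big).\end{aligned}$$

Integrating from $x_0$ to a point of $X$, and averaging over $X$, gives

$$f(x_0)\le C\sqrt{\frac mK}\exp\Big(-\frac{m(\lambda-w_j)^2}{2K}+C\delta q\Big)\int_{\mathbb R}f(x)\,dx.$$

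Integrate over $x_0$, whose range has length at most $\eta\lambda$, and then over the other coordinates. Summing over patterns and using $\sum\mathbb P(\mathcal P_{S,s})=1$ completes the proof. ∎

*Lemma 7 (Slope at the Boundary):*

$$\mathbb E\big[\mathbf 1_{\mathcal C\cap\mathcal E}(Y-1)_+\big]\le\frac{CL}{\lambda}\exp\Big(-\frac{2m\lambda(w_j)_+}{K}+C\delta q\Big)\,\mathbb P(\mathcal C\cap\mathcal D).$$

*Proof:* Fix a pattern. We may assume $S\ne\emptyset$, since otherwise $Y=0$. By (9), $r=\lambda\omega+\rho$, where $\rho$ is the projection of $Zw_T$ orthogonally to the columns of $A_S$. Put

$$\theta=\frac{\lambda^2\|\omega\|^2}{\|r\|^2}\in[0,1],\qquad v=\lambda\omega-\theta r=(1-\theta)\lambda\omega-\theta\rho.$$

Then $v\perp r$, $\|v\|^2=\theta(1-\theta)\|r\|^2$, and

$$\lambda Y=\theta c_j+(1-\theta)\lambda\langle s,B_j\rangle+\langle z_j,v\rangle.\tag{13}$$

The pair $(A_S,Zw_T)$ determines $y,u,r,\theta$ and $v$. Let $\mathcal F$ be the $\sigma$-field generated by this pair and $Z^Tr$. As $c_T=\lambda B^Ts+Z^Tr$, the event $\mathcal P_{S,s}\cap\mathcal C\cap\mathcal D$ belongs to $\mathcal F$.

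Given $(A_S,Zw_T)$, the rows of $Z$ are independent Gaussian vectors with a common covariance bounded by $\Gamma/m$. Since $v\perp r$, the vectors $Z^Tv$ and $Z^Tr$ are conditionally independent. So given $\mathcal F$, the variable $\langle z_j,v\rangle$ is Gaussian, with variance at most $\Gamma_{jj}\|v\|^2/m$ and mean

$$\frac{(\Gamma w_T)_j\langle Zw_T,v\rangle}{w_T^T\Gamma w_T}=(\Gamma w_T)_j\,\frac{\|\rho\|^2}{w_T^T\Gamma w_T}\Big(\frac{\lambda\langle Zw_T,\omega\rangle}{\|r\|^2}-\theta\Big).\tag{14}$$

Here we used $1-\theta=\|\rho\|^2/\|r\|^2$.

We have $\|w_T\|\le\|h\|$ and $\lambda\|s\|\le\|c\|$. On $\mathcal P_{S,s}\cap\mathcal C\cap\mathcal E$, Lemmas 2 and 4 therefore give:

- $(\Gamma w_T)_j=w_j+O(\delta\lambda)$ and $\langle s,B_j\rangle=O(\delta)$;
- $\|\rho\|^2=\min_x\|A_Tw_T-A_Sx\|^2=(1+O(\delta))\,w_T^T\Gamma w_T$;
- $\lambda\langle Zw_T,\omega\rangle=\lambda s^T(G_{SS}^{-1}G_{ST}-B)w_T=O(\delta K)$;
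- $\|r\|^2=(1+O(\delta))K$.

Thus (14) equals $-\theta w_j+O(\delta L)$. By (13), the conditional mean $\mu$ and variance $\nu^2$ of $\lambda(Y-1)$ satisfy

$$|\mu+(1-\theta)\lambda+\theta w_j|\le\Delta,\qquad\nu^2\le(1+C_0\delta)\,\theta(1-\theta)\frac Km,\tag{15}$$

where $\Delta=C_0\delta L$ and $C_0$ is absolute.

Let $\mathcal A$ be the part of $\mathcal P_{S,s}\cap\mathcal C\cap\mathcal D$ on which (15) holds. It belongs to $\mathcal F$ and contains $\mathcal P_{S,s}\cap\mathcal C\cap\mathcal E$. We claim that on $\mathcal A$,

$$\mathbb E[\lambda(Y-1)_+\mid\mathcal F]\le CL\exp\Big(-\frac{2m\lambda(w_j)_+}K+C\delta q\Big).\tag{16}$$

If $\min(\lambda,w_j)\le\Delta$, then $2m\lambda(w_j)_+/K=O(\delta q)$, and the bound $|\mu|+\nu\le CL$ suffices.

Otherwise, $-\mu\ge(1-\theta)(\lambda-\Delta)+\theta(w_j-\Delta)>0$. The arithmetic–geometric mean inequality gives

$$\mu^2\ge4\theta(1-\theta)(\lambda-\Delta)(w_j-\Delta)\ge4\theta(1-\theta)(\lambda w_j-\Delta L).$$

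The left side of (16) is zero if $\nu=0$, and at most $\nu e^{-\mu^2/2\nu^2}$ if $\nu>0$. With (15), this proves (16). Integrating over $\mathcal A$ and summing over patterns gives the lemma. ∎

*Proof of Theorem 3, Part 1:* Let $m\ge(1+\varepsilon)M(w)$. By (6) and $V\le k$, condition (10) holds for all $j$. Let $\mathcal R_j$ be the event that $u_j^*(\lambda_1)\ne0=u_j^*(\lambda_2)$ for some $\lambda_1>\lambda_2\ge0$. We show that

$$\mathbb P(\mathcal R_j\cap\mathcal E)\le e^{-(1-o(1))Q_j}.\tag{17}$$

Lemma 5 covers the case $\lambda_1>|w_j|/\delta$. In the remaining case $w_j\ne0$, so $\lambda_2>0$. Replacing $w$ by $-w$ negates the path and preserves $K$. At the cost of a factor two, it is thus enough to treat $u_j^*(\lambda_1)>0$.

Let $\varphi(\lambda)=\gamma_j(\lambda)/\lambda-1$. This function is Lipschitz on $[\lambda_2,\lambda_1]$, and $\varphi(\lambda_2)\le0<\varphi(\lambda_1)$ by Lemma 3. Almost everywhere on $\{\varphi>0\}$, we have $\varphi'\le(Y-1)_+/\lambda$. So for all small $\eta$,

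$$\eta=\int_{\lambda_2}^{\lambda_1}\mathbf 1_{\{0<\varphi<\eta\}}\,\varphi'\,d\lambda\le\int_0^{|w_j|/\delta}\mathbf 1_{\mathcal C}\,(Y-1)_+\frac{d\lambda}\lambda.$$

On $\mathcal C\cap\mathcal E$, Lemma 2 gives $|w_j|\le\|h\|\le2\lambda\sqrt n$. By Fatou's lemma and Tonelli's theorem, the probability of this case is at most

$$\liminf_{\eta\to0}\int_{|w_j|/(2\sqrt n)}^{|w_j|/\delta}\frac1\eta\,\mathbb E\big[\mathbf 1_{\mathcal C\cap\mathcal E}(Y-1)_+\big]\frac{d\lambda}\lambda.$$

Since $(\lambda-w_j)^2+4\lambda(w_j)_+=L^2$, Lemmas 6 and 7 give

$$\frac1\eta\,\mathbb E\big[\mathbf 1_{\mathcal C\cap\mathcal E}(Y-1)_+\big]\le C\sqrt q\,e^{-(1-C\delta)q}\le e^{-(1-o(1))Q_j}.$$

The range of integration has measure $O(\ln n)$ for $d\lambda/\lambda$, and this factor is absorbed by (10). This proves (17).

If $|w_j|$ has rank $p$ among the magnitudes, then $Q_j\ge(1+\varepsilon)\ln p$. Combining this with (10),

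$$(1-o(1))Q_j\ge\frac{1+\varepsilon/2}{1+\varepsilon}Q_j+\frac\varepsilon5Q_j\ge\Big(1+\frac\varepsilon2\Big)\ln p+\frac{\varepsilon}{50}\ln n.$$

The path therefore fails to be forward with probability at most

$$\mathbb P(\mathcal E^c)+n^{-\varepsilon/50}\sum_{p\ge1}p^{-1-\varepsilon/2}\to0.\qquad∎$$

*Proof of Theorem 3, Part 2:* Let $m\le(1-\varepsilon)M(w)$, and let $p$ attain the maximum in (4). By (6), $\ln p\ge(\ln n)/10$. Choose $\lambda$ with $K/(\lambda+t_p)^2\ge(1-\delta)V(t_p)$, and put $\Lambda=\sqrt{2K\ln p/m}$. Then

$$\lambda+t_p\le\Lambda\sqrt{\frac{1-\varepsilon}{1-\delta}}.\tag{18}$$

Let $J$ index the $\lfloor\delta^2p\rfloor$ smallest magnitudes of $w$. Then $\ln|J|=(1-o(1))\ln p$ and $\|[w_J]_\lambda\|^2\le\delta^2K$. Put $b=A_{-J}[w_{-J}]_\lambda$, so that $\|b\|^2=(1+O(\delta))K$ on $\mathcal E$.

For $j\in J$, the vector $r^j-b$ depends only on $A_{-j}$. By (7), its norm is $O(\delta\sqrt K)$ on $\mathcal E_j$. Lemma 4 with $T=\{j\}$ and a Gaussian union bound show that w.h.p.

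$$\max_{j\in J}|\langle a_j,r^j-b\rangle|\le C\delta\lambda+C\delta\sqrt{K\ln n/m}=O(\delta\Lambda).\tag{19}$$

Choose signs $s_j$ with $s_jw_j\le0$. Lemma 4 with $T=J$ gives $\langle a_j,b\rangle=\langle z_j,b\rangle+O(\delta\lambda)$ on $\mathcal E$. Given $A_{-J}$, the variables $s_j\sqrt m\langle z_j,b\rangle/\|b\|$, $j\in J$, form a centered Gaussian vector whose covariance is within $2\delta$ of $I$ in spectral norm.

This vector is distributed as the sum of an $\mathcal N(0,(1-2\delta)I)$ vector and an independent centered Gaussian vector with variances at most $4\delta$. Its maximum is thus $(1+o(1))\sqrt{2\ln|J|}$ w.h.p. With (8), (18) and (19), we obtain w.h.p.

$$\max_{j\in J}s_j\gamma_j(\lambda)\ge(1-o(1))\Lambda-t_p>\lambda.$$

By Lemma 3, some $u_j^*(\lambda)$ is nonzero with sign $s_j$. This is a sign error. ∎
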